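# Generative Social Choice with Arbitrary Queries: Large Contexts Are Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative social choice selects a representative slate of $k$ statements by querying a language model that can consider only $t$ participants at a time. Known impossibility results concern particular query types, and leave open whether better queries would make small contexts sufficient. We show that, for worst-case preferences, they would not. We allow a query to be *any* function of the entire utility functions of $t$ participants, and charge only for the bits it returns.

Suppose that statements have $w$ bits, and that $k$, the population size $n\ge 12kw$, and the total charge are polynomial in $w$. For every constant $\gamma\ge1$ and every $k\ge2\gamma$, guaranteeing $\gamma$-approximate justified representation requires $t=\Omega(kw/\log w)$. For $\gamma>1$, the original queries of Fish et al. achieve $t=O(kw)$, so they are optimal among all designs up to one logarithmic factor. Exact balanced justified representation requires $t=\Omega(k^2w/\log w)$, provided that $k$ exceeds a suitable multiple of $\log w$ and $n\ge k^2w$ is a multiple of $k$. The lower bounds persist when an all-knowing but untrusted advisor supplies a certificate of polynomial length. If the advisor can be cross-examined and the rating scale is finite, $t=1$ suffices.

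## 1 Introduction

A community that wants to summarize its views in writing must choose among far more texts than it could put on a ballot. *Generative social choice* [Fish et al., 2023] lets a large language model (LLM) search this space. The designer specifies queries, proves that a process built from them yields a proportionally representative slate, and then tests whether an LLM can answer them.

One prompt can hold the views of only so many people. The same is true of one table at a citizens' assembly. In both settings, the hope is that many small conversations can be combined into an outcome that represents everybody. We ask how small those conversations can be.

### 1.1 Why Existing Impossibilities Leave the Question Open

Fish et al. study a *generative query*, which returns one optimal statement for a given group. They prove that small queries of this type cannot ensure representation in general. They also prove that groups of size $O(k^4(d+\log k))$ suffice when the statement space has VC dimension $d$.

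Their impossibilities depend on the form of the query and on how it breaks ties. In the instance behind their first lower bound, a group of the largest permitted size agrees on exactly two statements, and the query returns the unhelpful one. Asking for two statements defeats this instance.

A designer has many other options. She can exchange drafts and critiques between overlapping groups, summarize summaries, or ask for statements that are likely to appeal to people outside the prompt. Since the framework leaves the choice of queries to her, an impossibility for the framework must cover all of these.

### 1.2 A Framework for Arbitrary Queries

We let a query be an arbitrary function of the utility functions of at most $t$ agents. Instructions can have any length and can depend on all earlier answers. Groups can overlap, and computation is free. The *cost* of a process is the total length of the answers it receives.

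We also allow help from an *untrusted advisor*, such as a powerful proprietary model that has read everyone's opinion. The advisor may propose a slate along with an argument that it is representative, and the process checks the argument using its own queries.

### 1.3 Our Results

Let statements be strings of $w$ bits. In this overview, $k$, $n$ and the cost are polynomial in $w$, and $n\ge12kw$. The theorems give explicit trade-offs for larger costs.

Our main result (Theorem 5) is that, for constant $\gamma\ge1$ and $k\ge 2\gamma$, every process that guarantees $\gamma$-approximate justified representation needs
$$t=\Omega(kw/\log w).$$
This holds for approval utilities, for randomized processes, and with an advisor. For $\gamma>1$, the original queries achieve the stronger, balanced axiom with $t=O(kw)$ (Proposition 3). No choice of queries can therefore save more than a logarithmic factor.

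The method has three further consequences.

- *Common ground* (Theorem 6). Even if some statement is approved by everyone, finding one approved by 1% of the population can require $t=\Omega(w/\log w)$. Groups of size $O(w)$ suffice.
- *Exact representation* (Theorem 7). Exact balanced justified representation needs $t=\Omega(k^2w/\log w)$. This assumes three utility levels, $k$ at least a suitable multiple of $\log w$, and $n\ge k^2w$ divisible by $k$. Our upper bound is $O(k^3w)$, so a gap remains here.
- *VC dimension* (Corollary 8). For approval utilities and fixed $k\ge2$, a bounded context suffices on all finite parts of a statement space, at polynomial cost, if and only if the space has finite VC dimension.

The restriction to a written certificate matters. On a finite rating scale, an *interactive* advisor can prove exact representation to a process whose queries each concern one agent (Proposition 9).

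All lower bounds are worst-case. In the hard instances, preferences are too rich to be written out within the cost bound, as they must be for any bound of this kind.

### 1.4 Related Work

Boehmer et al. [2025] extend generative social choice to statement costs and approximate queries. Chooi et al. [2026] seek common ground by sampling from a distribution over statements. Both prove lower bounds for their own query types. Kehne [2026] bounds the number of sampled ballots needed for justified representation, with a lower bound of $\Omega(k^3)$. Our processes may consult every agent repeatedly, so sampling lower bounds do not apply to them.

Conitzer and Sandholm [2005] and Mandal et al. [2019] study communication in voting when each message comes from one voter, which corresponds to $t=1$. Work on small-group deliberation shows that tiny groups can perform well when preferences have geometric structure [Goel and Lee, 2016; Fain et al., 2017; Goel et al., 2025]. Theorem 6 shows that some restriction on preferences is necessary for such results.

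In communication complexity, our queries form a *bounded collusion protocol* [Kumar et al., 2019; Chattopadhyay et al., 2020]. From that literature we take the idea that a few small coalitions are unlikely to contain a random tuple of parties. Our one substantial external ingredient is Sherstov's [2016] discrepancy bound for set disjointness in the number-on-the-forehead model. Lemma 11 is a variant of his nondeterministic and Merlin–Arthur arguments, with interpolation at the squares as in Špalek [2008].

These results do not apply directly, for two reasons. They become trivial once the number of parties exceeds the logarithm of the universe size, which is $w$, whereas our groups can have nearly $kw$ members. They also concern exact unanimity, whereas missing a single agent rarely harms representation. We create a gap by taking conjunctions of many instances, a familiar device in hardness of approximation [Berman and Schnitger, 1992]. Our main technical contribution, Lemma 4, combines these ideas so that they withstand large, adaptively chosen groups and an advisor.

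## 2 Model

There is a set $N$ of $n$ agents and a universe $\mathcal U=\{0,1\}^w$ of statements. Agent $i$ has a utility function $u_i:\mathcal U\to\mathbb R$. In an *approval instance*, all utilities are 0 or 1, and $i$ *approves* $\alpha$ if $u_i(\alpha)=1$. A *slate* is a multiset of $k$ statements, whose elements we call *seats*. The process knows $N$, $\mathcal U$ and $k$.

### 2.1 Queries

For an integer $t\ge 1$, a *$t$-query* consists of a set $T\subseteq N$ with $|T|\le t$ and an arbitrary function $f$ with values in $\{0,1\}$. Its answer is $f((u_i)_{i\in T})$. Longer answers are obtained one bit at a time.

This includes the two queries of Fish et al. The query $\mathrm{Disc}(i,\alpha)$ returns $u_i(\alpha)$, which takes $O(1)$ bits in all our hard instances. The query $\mathrm{Gen}(T,q)$ returns a statement maximizing the $q$-th largest utility in $T$, which takes $w$ bits.

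**Definition 1.** A *process with context size $t$ and cost $Q$* receives an advice string in $\{0,1\}^Q$ and adaptively makes at most $Q$ many $t$-queries, using private randomness. It then returns a slate or abstains. It *guarantees* a property if, on every instance under consideration,

1. for some advice, it returns a slate with the property with probability at least $2/3$; and
2. for every advice, it returns a slate without the property with probability at most $1/3$.

A process that ignores the advice and succeeds with probability $2/3$ is a special case.

### 2.2 Representation Axioms

A matching $\omega$ of agents to seats is *balanced* if every seat receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ agents.

**Definition 2.** Let $\gamma\ge1$. A slate satisfies *$\gamma$-balanced justified representation* ($\gamma$-BJR) if there is a balanced matching $\omega$ for which no coalition $S$ with $|S|\ge\gamma n/k$, statement $\alpha$, and threshold $\vartheta$ satisfy
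$$u_i(\alpha)\ge\vartheta>u_i(\omega(i))\qquad\text{for all }i\in S.$$
In an approval instance, a slate satisfies *$\gamma$-justified representation* ($\gamma$-JR) if no statement is approved by at least $\gamma n/k$ agents who approve nothing on the slate.

For $\gamma=1$, these are the axioms BJR of Fish et al. and JR of Aziz et al. [2017]. In approval instances, $\gamma$-BJR implies $\gamma$-JR. Lower bounds for JR also apply to all its strengthenings, including extended justified representation and the core.

## 3 Guarantees and Impossibilities with Size-Constrained Queries

Proofs are in Appendix A.

### 3.1 Generative Queries

We first record a benchmark. It is a routine sharpening, for finite universes, of the sampling process of Fish et al.

**Proposition 3.** *Let $k\ge2$ and $1\le\gamma\le k$. For arbitrary utilities, a process without advice satisfies $\gamma$-BJR with probability at least $2/3$, using at most $nk$ Disc queries and $k$ Gen queries of size*
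$$t=\begin{cases}O\big(\frac k\gamma\big(\frac{w}{\log\gamma}+\log k\big)\big)&\text{if }\gamma\ge2,\\[2pt] O\big(k(w+\log k)/(\gamma-1)^2\big)&\text{if }1<\gamma<2,\\[2pt] O\big(k^3(w+\log k)\big)&\text{if }\gamma=1.\end{cases}$$

### 3.2 Arbitrary Queries

Think of a statement as having $R$ clauses. For each clause, a coalition contains $r$ small groups, and each group has a list of wordings that it accepts. We call these $r$ lists a *lock*. The lock is *open* if some wording is on all the lists, and *closed* otherwise. If all $R$ locks are open, the whole coalition agrees on a statement. If all are closed, every statement loses one group per clause.

A query that misses one of the $r$ groups is in the position of a number-on-the-forehead player, and such players cannot cheaply tell open locks from closed ones. If each group is a random $1/(2t)$ fraction of the population, a fixed query meets all $r$ groups with probability at most $2^{-r}$. So $r=O(\log Q)$ groups are enough, however large $t$ is. Each clause then takes $O(\log Q)$ bits, leaving room for $R\approx w/\log Q$ clauses. These can remove most of a coalition of size $n/k$ as long as $t\lesssim kR$.

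An adaptive process might learn the groups and aim its queries at them. We prevent this by including many arrangements of groups and opening the locks of only one.

Formally, a *layout* consists of coalitions $S_1,\dots,S_H\subseteq N$ and groups $G_{h,a,p}\subseteq S_h$ for $h\in[H]$, $a\in[R]$ and $p\in[r]$. A set $T$ *exposes* the layout if, for some $h$ and $a$, it meets all of $G_{h,a,1},\dots,G_{h,a,r}$. A *remnant* of the layout is a set of the form
$$S_h\setminus\bigcup_{a\in[R]}G_{h,a,p_a},\qquad h\in[H],\quad p_1,\dots,p_R\in[r].$$

**Lemma 4 (Hiding lemma).** *Let $\ell\ge8$ be an integer, $Q=2^\ell\ge n$, $R=\lfloor w/(64\ell)\rfloor\ge1$, $2\le r\le3\ell$, and $HR\le Q^4$. Let $\mathcal D$ be a distribution over layouts under which each set of at most $t$ agents exposes the layout with probability at most $1/(100Q)$.*

*Consider a process with context size $t$ and cost $Q$ whose slates have at most $Q$ seats. Suppose that on every approval instance, for some advice, it returns a slate with probability at least $2/3$. Then there are an approval instance in which nobody approves $0^w$, an advice string, and a layout in the support of $\mathcal D$ such that:*

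1. *each coalition of this layout unanimously approves some statement; and*
2. *with probability greater than $1/3$, the process returns a slate on which every statement has all its approvers inside one remnant of some layout in the support of $\mathcal D$.*

For the main result, the coalitions form a random partition of the population, and the remnants are too small to cover it.

**Theorem 5.** *Let $1\le\gamma\le k/2$, and let $\ell\ge8$ be an integer with $12kw\le n\le2^\ell$ and $w\ge400\,\ell^2\ln(16\gamma)$. Every process with cost at most $2^\ell$ that guarantees $\gamma$-JR on approval instances has context size*
$$t>\frac{kw}{1024\,\gamma\ln(16\gamma)\,\ell}.$$

Under these hypotheses, Proposition 3 matches the bound up to a factor $O(\ell)$ whenever $\gamma$ is bounded away from 1, including the dependence on large $\gamma$. When $k$, $n$ and the cost are polynomial in $w$, we can take $\ell=O(\log w)$, which gives the bound in the introduction. The theorem also shows that, for fixed $\gamma$ and $k$ and polynomial $n$, contexts of size $w^{1-\varepsilon}$ force cost $2^{\Omega(w^{\min\{\varepsilon,1/2\}})}$.

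The obstacle is already present when the process returns a single statement, as in AI-mediated consensus finding [Tessler et al., 2024]. Say that a statement *finds $1/k$-common ground* if it is approved by at least $n/k$ agents or if no statement is approved by everyone.

**Theorem 6.** *Let $k\ge2$, and let $\ell\ge8$ be an integer with $12kw\le n\le2^\ell$. Every process with cost at most $2^\ell$ that returns one statement and guarantees $1/k$-common ground on approval instances has*
$$t>\frac{w}{256\,\ell\ln(8k)}.$$
*Conversely, one Gen query of size $\lceil(w+2)/\log_2k\rceil$ suffices.*

For exact BJR, it is enough that each seat fails a $2/k$ fraction of its agents, because these agents can then form a coalition across seats. The locks have less to hide, and the lower bound gains a factor of $k$.

**Theorem 7.** *Let $\ell\ge8$ be an integer, $k\ge24\ell$ and $w\ge64\ell$. Let $n$ be a multiple of $k$ with $k^2w\le n\le2^\ell$. Every process with cost at most $2^\ell$ that guarantees BJR for utilities in $\{0,1,2\}$ has*
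$$t>\frac{k^2w}{4096\,\ell}.$$

### 3.3 Structured Preference Settings

A *statement space* $(\mathcal U,\mathcal F)$ consists of a possibly infinite universe and a set of admissible utility functions. For approval utilities, its VC dimension is the largest number of functions in $\mathcal F$ such that, for each subset of them, some statement and threshold select exactly that subset. Fish et al. show that finite dimension suffices for bounded contexts. Theorem 5 yields a converse that holds for all queries.

**Corollary 8.** *Fix $k\ge2$ and a statement space $(\mathcal U,\mathcal F)$ with approval utilities. The following are equivalent.*

1. *The space has finite VC dimension.*
2. *There are a number $t$ and a polynomial $P$ such that, for every $n$ and every finite nonempty $\mathcal U'\subseteq\mathcal U$, some process with context size $t$ and cost at most $P(n,\log|\mathcal U'|)$ guarantees JR on the instances with $n$ agents, universe $\mathcal U'$, and utilities restricted from $\mathcal F$.*

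## 4 Verification: Certificates and Cross-Examination

Fish et al. suggest checking a generated slate against the statements that participants wrote themselves. One would like to check it against all statements. Since our lower bounds allow advice, no short certificate makes this possible with small contexts in the worst case. The situation changes if the process can question the advisor, by an application of the sum-check protocol [Lund et al., 1992] in the manner of Aaronson and Wigderson [2009].

**Proposition 9.** *Suppose that utilities lie in a known finite set $\Theta$. There is a process that interacts with an untrusted advisor, has context size 1, and receives $\mathrm{poly}(n,k,w,|\Theta|)$ bits in total, with the following properties. With an honest advisor, it always returns a BJR slate. With any advisor, it returns a slate violating BJR with probability at most $1/3$.*

The queries in this process evaluate polynomial extensions of utility functions, and we do not suggest that an LLM can answer them. The proposition shows that our impossibilities cannot be extended to interactive advisors.

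## 5 Discussion

For constant-factor representation at polynomial cost, the worst-case context size is $kw$ up to a logarithmic factor, whichever queries are used. A general guarantee for much smaller prompts must therefore give something up. It can restrict preferences, compare the slate with fewer statements, or rely on interaction with a party that sees the whole population.

Our results are asymptotic, their constants are large, and the hard preferences are adversarial. They make no prediction about current deployments. They also do not apply when every participant's preferences have a short description that the process can extract and interpret.

Two quantitative questions remain open. One is whether the factor $\ell$ in Theorem 5 can be removed. The other is where the threshold for exact BJR lies between $k^2w/\log w$ and $k^3w$.

## A Deferred Proofs

We use the following Chernoff bounds for a sum $Z$ of independent indicators. Put $\varphi(\xi)=\xi\ln\xi-\xi+1$. If $\mathbb EZ\le\mu$ and $\xi>1$, then $\Pr[Z\ge\xi\mu]\le e^{-\mu\varphi(\xi)}$. In particular, $\Pr[Z\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EZ\ge\mu$, then $\Pr[Z<(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/2}$.

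### A.1 A Single Lock

A function of $r$ arguments is a *cylinder intersection* if it is a product $\chi_1\cdots\chi_r$ of $\{0,1\}$-valued functions, where $\chi_p$ does not depend on the $p$-th argument.

For $r\ge2$ and $L\ge 1$, let $\sigma$ be the following distribution over tuples $X=(X_1,\dots,X_r)$ of subsets of $[L]$. The first $r-1$ sets are uniform conditioned on having exactly one common element, and $X_r$ is uniform and independent of them. Then $z(X)=|X_1\cap\dots\cap X_r|$ is a uniform bit. For several tuples $X^1,\dots,X^s$, the $p$-th argument is understood to be $(X_p^1,\dots,X_p^s)$.

**Theorem 10** (Sherstov [2016, Theorem 4.2]; see also Rao and Yehudayoff [2015]). *If $X^1,\dots,X^s$ are independent samples from $\sigma$, then every cylinder intersection $\chi$ satisfies*
$$\Big|\mathbb E\big[\chi(X^1,\dots,X^s)\,(-1)^{z(X^1)+\dots+z(X^s)}\big]\Big|\le\Big(\frac{2^{r-1}-1}{\sqrt L}\Big)^s.$$

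A *lock* over a set $J$ is an $r$-tuple of subsets of $J$. It is open if the subsets have a common element, and closed otherwise.

**Lemma 11.** *For integers $r\ge2$ and $D\ge1$, there are a set $J$ of size $4^rD^6$, a distribution $\mu_0$ over closed locks, and a distribution $\mu_1$ over open locks, such that every cylinder intersection $\chi$ satisfies*
$$\mathbb E_{\mu_0}\chi\le2D\,\mathbb E_{\mu_1}\chi+6D\,2^{-D}.$$

*Proof.* Put $m=D^2$, $L=(2^rm)^2$ and $J=[m]\times[L]$. A lock over $J$ consists of $m$ tuples $X^1,\dots,X^m$, which we draw independently from $\sigma$. The vector $z=(z(X^1),\dots,z(X^m))$ is uniform on $\{0,1\}^m$, and the lock is closed exactly when $z=0$. Let $\mu_0$ be this distribution conditioned on $z=0$. To sample from $\mu_1$, choose $i\in[D]$ uniformly and condition on $z$ having Hamming weight $i^2$.

Let $F(z)=\mathbb E[\chi\mid z]$. Its Fourier coefficient at a nonempty set $I\subseteq[m]$ is $\mathbb E[\chi\cdot(-1)^{\sum_{j\in I}z_j}]$. Fixing the tuples outside $I$ leaves a cylinder intersection, so Theorem 10 bounds this coefficient in absolute value by $(2m)^{-|I|}$. Deleting all Fourier terms of degree at least $D$ therefore changes each value of $F$ by at most
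$$\sum_{s\ge D}m^s(2m)^{-s}=2^{1-D}.$$

Let $A(j)$ be the average of $F$ over vectors of weight $j$. Averaging a multilinear polynomial over each weight gives a univariate polynomial of no larger degree. Hence some polynomial $P$ of degree less than $D$ satisfies $|P(j)-A(j)|\le2^{1-D}$ for $0\le j\le m$. Lagrange interpolation at $1^2,\dots,D^2$ gives $P(0)=\sum_{i=1}^Dc_iP(i^2)$, where
$$|c_i|=\prod_{j\in[D]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2.$$
Since $A\ge0$, we obtain $A(0)\le2\sum_{i=1}^DA(i^2)+(2D+1)2^{1-D}$. This proves the claim, because $A(0)=\mathbb E_{\mu_0}\chi$ and $\sum_iA(i^2)=D\,\mathbb E_{\mu_1}\chi$. ∎

### A.2 Proof of Lemma 4

**Step 1: The layouts.** Draw $B=Q^4$ layouts independently from $\mathcal D$. A fixed set of at most $t$ agents exposes at most $Q^3/100$ of them in expectation. The probability that it exposes more than $Q^3/50$ is at most $e^{-Q^3/300}<2^{-n}$. By a union bound, we can fix layouts such that every set of at most $t$ agents exposes at most $B/(50Q)$ of them. Write $S^b_h$ and $G^b_{h,a,p}$ for the sets of layout $b\in[B]$.

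**Step 2: The instances.** Apply Lemma 11 with $D=Q^8$, so that $|J|\le Q^{54}$. Introduce a statement for every tuple
$$(b,h,j_1,\dots,j_R)\in[B]\times[H]\times J^R,$$
and say that it *belongs to* layout $b$. There are at most $Q^{8+54R}<2^w$ such tuples, so we can identify them with distinct nonzero strings. Nobody approves the remaining strings.

An instance is specified by a lock $X^{b,h,a}$ over $J$ for each $b$, $h$ and $a$. Agent $i$ approves $(b,h,j_1,\dots,j_R)$ if and only if
$$i\in S^b_h\quad\text{and}\quad j_a\in X^{b,h,a}_p\ \text{ for all }(a,p)\text{ with }i\in G^b_{h,a,p}.$$
Three facts follow directly.

- **(a)** If all locks of layout $b$ are open, each $S_h^b$ unanimously approves a statement: choose every $j_a$ in the intersection of its lock.
- **(b)** If all locks of layout $b$ are closed, the approvers of any statement belonging to $b$ lie in a remnant: for every $a$, choose $p_a$ with $j_a\notin X^{b,h,a}_{p_a}$.
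- **(c)** The set $X^{b,h,a}_p$ affects only the utility functions of agents in $G^b_{h,a,p}$.

Let $\nu$ be the distribution over instances in which all locks are drawn independently from $\mu_0$.

**Step 3: A layout that the process often overlooks.** For a layout $b$ and advice $y$, define the *test* $(b,y)$ as follows. It runs the process with advice $y$, but stops and rejects just before any query whose set of agents exposes $b$. It also rejects if the process abstains or returns a statement belonging to $b$. Otherwise it accepts.

For each instance $x$ in the support of $\nu$, fix advice $y(x)$ with which the process returns a slate with probability at least $2/3$. In any run, the queries expose at most $B/50$ layouts, and the slate contains statements from at most $Q\le B/50$ layouts. For uniformly random $b$, the test $(b,y(x))$ thus accepts $x$ with probability at least $\frac23\cdot\frac{24}{25}=\frac{16}{25}$.

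Fix $b$ for which this acceptance probability, averaged over $x\sim\nu$, is at least $16/25$. Then a set of instances of $\nu$-measure at least $7/25>1/4$ is accepted with probability at least $1/2$. There are $2^Q$ advice strings. So for one fixed string $y$,
$$\Pr_{x\sim\nu}\big[\text{the test }(b,y)\text{ accepts }x\text{ with probability at least }1/2\big]\ge2^{-Q-2}.\tag{1}$$

Call an instance *planted* if all locks of layout $b$ are open and all other locks are closed. If the test $(b,y)$ accepts some planted instance with probability greater than $1/3$, then (a) and (b) prove the lemma. Assume, for a contradiction, that it accepts every planted instance with probability at most $1/3$.

**Step 4: Opening the locks one at a time.** The *repeated test* runs the test $(b,y)$ independently $Q^6$ times and accepts if at least a $5/12$ fraction of the runs accept. It makes at most $Q^7$ queries, none of which exposes $b$.

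Enumerate the $E=HR\le Q^4$ locks of layout $b$. Let $\pi_e$ be the acceptance probability of the repeated test when the first $e$ of them are drawn from $\mu_1$ and all other locks from $\mu_0$, independently. By Hoeffding's inequality, (1), and our assumption,
$$\pi_0\ge2^{-Q-2}\big(1-e^{-Q^6/72}\big)\ge2^{-Q-3},\qquad\pi_E\le e^{-Q^6/72}\le2^{-3Q^5}.\tag{2}$$

To compare $\pi_{e-1}$ with $\pi_e$, fix the random coins and every lock except the $e$-th, which we call $(X_1,\dots,X_r)$. The repeated test becomes a binary decision tree of depth at most $Q^7$. Each query in the tree misses one of the $r$ groups of this lock. By (c), its answer does not depend on the corresponding set $X_p$. The indicator of reaching a given leaf is therefore a cylinder intersection.

Summing Lemma 11 over the at most $2^{Q^7}$ accepting leaves, and averaging over everything we fixed, gives
$$\pi_{e-1}\le2D\,\pi_e+\eta,\qquad\text{where }\eta=6D\,2^{Q^7-D}\le2^{-3Q^5}.$$
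It follows that $\pi_{e-1}+\eta\le2D(\pi_e+\eta)$. Moreover, $(2D)^E\le2^{(8\ell+1)Q^4}\le2^{Q^5}$. Hence
$$\pi_0\le(2D)^E(\pi_E+\eta)\le2^{1-2Q^5}<2^{-Q-3},$$
contradicting (2). ∎

### A.3 Proofs of Theorems 5 and 6

Throughout the rest of the lower-bound proofs, $Q=2^\ell$ and $R=\lfloor w/(64\ell)\rfloor$. Whenever $w\ge64\ell$, we have $R\ge w/(128\ell)$.

**Lemma 12.** *Let $\ell\ge8$, $w\ge64\ell$, $12kw\le n\le Q$ and $1\le\gamma\le k/2$. Put $H=\lfloor k/(2\gamma)\rfloor$ and $\rho=\ln(16\gamma)/R$. Suppose that $2\le r\le3\ell$ and $r\rho\le1$. There is a distribution over layouts such that:*

1. *the coalitions always partition $N$, and every remnant has at most $n/(2k)$ agents;*
2. *a set of at most $t$ agents exposes the layout with probability at most $2HR(t\rho/H)^r$, and never if $t<r$.*

*Proof.* Assign each agent independently to a uniformly random coalition. For each $a\in[R]$, independently give her a label that equals each $p\in[r]$ with probability $\rho$, and equals 0 otherwise. Let $G_{h,a,p}$ consist of the members of $S_h$ whose $a$-th label is $p$.

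Since $H\ge k/(4\gamma)$, an agent belongs to a given remnant with probability
$$\frac{(1-\rho)^R}{H}\le\frac1{16\gamma}\cdot\frac{4\gamma}k=\frac1{4k}.$$
That remnant therefore has more than $n/(2k)$ agents with probability at most $e^{-n/(12k)}\le e^{-w}$. There are at most $Hr^R\le Q^{R+1}\le2^{w/32}$ remnants. So all of them are small enough with probability at least $1/2$, and we condition on this event.

For fixed $h$ and $a$, the $r$ groups are disjoint, so a set can meet all of them only through $r$ distinct agents. Before conditioning, this has probability at most $t^r(\rho/H)^r$ for a set of at most $t$ agents. Take a union bound over $h$ and $a$. Conditioning at most doubles the result. ∎

*Proof of Theorem 5.* Suppose that $t$ is at most the stated bound. Take $r=3\ell$ and $H,\rho$ as in Lemma 12. The hypothesis on $w$ gives $R\ge3\ell\ln(16\gamma)$, so $r\rho\le1$. Also,
$$t\le\frac{kR}{8\gamma\ln(16\gamma)}\le\frac H{2\rho}.$$
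Since $HR\le kw\le Q$, the exposure probability is at most $2Q\cdot Q^{-3}\le1/(100Q)$. Lemma 4 applies.

On the resulting instance and advice, with probability greater than $1/3$, the process returns $k$ statements that each have at most $n/(2k)$ approvers. At least $n/2$ agents then approve nothing on the slate. One of the $H$ coalitions of the distinguished layout contains at least $n/(2H)\ge\gamma n/k$ of these agents, and they all approve a common statement. This violates $\gamma$-JR, contradicting condition 2 of Definition 1. ∎

*Proof of Theorem 6.* Suppose that $1\le t\le w/(256\ell\ln(8k))$. In Lemma 12 take $\gamma=k/2$, so that $H=1$ and $1/\rho=R/\ln(8k)\ge2t$. Put $r=\min\{3\ell,\lfloor1/\rho\rfloor\}\ge2$. If $r=3\ell$, the exposure probability is at most $2R/Q^3\le1/(100Q)$. Otherwise $r\ge2t>t$, and it is zero.

Lemma 4, applied to slates with one seat, gives an instance in which all agents approve a common statement. Yet for some advice, with probability greater than $1/3$, the returned statement has at most $n/(2k)$ approvers. This is a contradiction.

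For the converse, draw $t=\lceil(w+2)/\log_2k\rceil$ agents with replacement, let $T$ be the set drawn, and return $\mathrm{Gen}(T,|T|)$. If a unanimously approved statement exists, all of $T$ approves the answer. The probability that all of $T$ approves some statement with fewer than $n/k$ approvers is at most $2^wk^{-t}\le1/4$. ∎

### A.4 Proof of Theorem 7

Suppose that $t\le k^2w/(4096\ell)$, so that $t\le k^2R/32$. Put $r=3\ell$ and $H=kr2^r$. Since $rR\le w$, we have $HR\le kwQ^3\le Q^4$.

**Step 1: The layouts.** Choose integers $m_1,\dots,m_r\in\{\lfloor n/(kr)\rfloor,\lceil n/(kr)\rceil\}$ with sum $n/k$. Split $N$ into *bands* $N_1,\dots,N_r$, where $N_p$ consists of $k$ *cells* of $m_p$ agents each. Let $v=\lceil2n/(k^2R)\rceil$. As $n\ge k^2w$ and $k\ge8r$,
$$\frac{2n}{k^2}\le Rv\le\frac{4n}{k^2}\le\frac n{2kr}\le m_p.$$

Independently for each $h$ and $p$, choose a uniformly random cell of $N_p$. Within it, choose disjoint groups $G_{h,1,p},\dots,G_{h,R,p}$ of size $v$ uniformly at random. Let $S_h$ be the union of its $r$ chosen cells. Then $|S_h|=n/k$. Every remnant has at most $n/k-2n/k^2$ agents and meets at most one cell of each band.

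Call the layout *spread* if, for every choice of at most $k/2$ cells in each band, some coalition avoids all the chosen cells. There are at most $2^{kr}$ choices, and each coalition avoids a given choice with probability at least $2^{-r}$. The layout thus fails to be spread with probability at most $2^{kr}(1-2^{-r})^H\le(2/e)^{kr}\le1/2$. Let $\mathcal D$ be the distribution conditioned on being spread.

Before conditioning, an agent of $N_p$ lies in $G_{h,a,p}$ with probability $v/(km_p)\le8r/(k^2R)$. By independence across bands and the AM–GM inequality, a set $T$ of at most $t$ agents meets all of $G_{h,a,1},\dots,G_{h,a,r}$ with probability at most
$$\prod_{p=1}^r\frac{8r\,|T\cap N_p|}{k^2R}\le\Big(\frac{8t}{k^2R}\Big)^r\le4^{-r}.$$
Under $\mathcal D$, the exposure probability is therefore at most $2HR\,4^{-r}\le2kw/Q^3\le1/(100Q)$.

**Step 2: The violation.** Given approval utilities $u_i$, define $u_i'(0^w)=1$ and $u_i'(\alpha)=2u_i(\alpha)$ for $\alpha\ne0^w$. A $t$-query about $u'$ is also a $t$-query about $u$. We can therefore apply Lemma 4 to the process that, given $u$, runs the assumed BJR process on $u'$.

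Consider the resulting instance, any slate as in conclusion 2 of the lemma, and any balanced matching. Each seat receives exactly $n/k$ agents. There are two cases.

- *At least $k/2$ seats hold statements other than $0^w$.* Each such seat has at least $2n/k^2$ matched agents with utility 0 for it. Together these are at least $n/k$ agents, all with utility 1 for $0^w$. They witness a violation at threshold 1.
- *Fewer than $k/2$ seats hold statements other than $0^w$.* The agents with utility 2 for some statement on the slate lie in fewer than $k/2$ cells of each band. The distinguished layout is spread, so one of its coalitions avoids these cells. Its $n/k$ members have utility at most 1 for every seat, and utility 2 for a common statement. They witness a violation at threshold 2.

So for some advice, the process returns a slate violating BJR with probability greater than $1/3$, a contradiction. ∎

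### A.5 Proof of Proposition 3

We choose numbers $x$ and $g\in(1,k]$ with $gx=\gamma n/k$, and quotas $m_1,\dots,m_k$.

- If $\gamma>1$, take $x=n/k$, $g=\gamma$, and quotas in $\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ that sum to $n$.
- If $\gamma=1$, take $x=(1-1/k)n/k$, $g=k/(k-1)$, and $m_j=\lfloor x\rfloor+1$.

Set $\xi=(1+g)/2$, $\Lambda=\ln(9k)$, and
$$\mu=\max\Big\{\frac{w+\Lambda}{\varphi(\xi)},\ \frac{8g\Lambda}{(g-1)^2}\Big\},\qquad t=\lceil4k\mu\rceil,\qquad q=\lceil\xi\mu\rceil.$$
The claimed bounds on $t$ follow because $\varphi(\xi)=\Theta((g-1)^2)$ for $g\le2$ and $\varphi(\xi)=\Theta(g\log g)$ for $g\ge2$.

If $n\le t$, use the greedy process of Fish et al., which achieves BJR with $k$ Gen queries of size at most $n$ and at most $nk$ Disc queries. Assume now that $n>t$. Then $\mu/x<1$, since $x\ge n/(2k)$. If $\gamma=1$, we also have $n\ge k^2$, and so $m_j\le\lfloor n/k\rfloor$. In both cases, $m_j-1\le x$ and $0\le n-\sum_jm_j<gx$.

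Start with $S=N$. In round $j=1,\dots,k$, sample $Y\subseteq S$ by including each agent independently with probability $\mu/x$. Let $\alpha_j=\mathrm{Gen}(Y,q)$ if $q\le|Y|\le t$, and let $\alpha_j$ be arbitrary otherwise. Match to $\alpha_j$ the $m_j$ agents of $S$ with the highest utility for it, and remove them from $S$. At the end, distribute any remaining agents so that the matching is balanced.

Fix a round and its history. For each statement, order $S$ by decreasing utility, with ties broken in a fixed way. If $|S|\ge gx$, let $\alpha^*$ maximize the $\lceil gx\rceil$-th largest utility in $S$. By the Chernoff bounds, each of the following has probability at most $e^{-\Lambda}$.

1. $|Y|>t$. Here $\mathbb E|Y|\le2k\mu$ and $k\mu\ge8\Lambda$.
2. For some statement, at least $q$ of its first $m_j-1$ agents are sampled. A union bound gives $2^we^{-\mu\varphi(\xi)}$.
3. $|S|\ge gx$, and fewer than $q$ of the first $\lceil gx\rceil$ agents for $\alpha^*$ are sampled. The bound is $e^{-\mu(g-1)^2/(8g)}$.

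With probability at least $2/3$, none of these events occurs in any round. Suppose so, and take a coalition of at least $gx$ agents who all have utility at least $\vartheta$ for some statement. Some round removes a member of it. Let $j$ be the first such round, so that the whole coalition is still in $S$.

As events 1 and 3 do not occur, the query is made, and at least $q$ sampled agents have utility at least $\vartheta$ for $\alpha^*$. By the optimality of Gen, the same holds for $\alpha_j$. As event 2 does not occur, one of these agents has position at least $m_j$ in the order for $\alpha_j$. Hence every agent removed in round $j$ has utility at least $\vartheta$ for $\alpha_j$, and the coalition witnesses no violation. ∎

### A.6 Proof of Corollary 8

Suppose that the VC dimension is a finite number $d$. Restricting the universe does not increase it. The sampling process of Fish et al. achieves BJR, and hence JR, with probability $2/3$, using polynomially many Disc queries and Gen queries of size $O(k^4(d+\log k))$. This gives statement 2.

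Suppose that the dimension is infinite, and fix $w$. Take $2^{2^w}$ shattered functions in $\mathcal F$ and index them as $u_A$ for $A\subseteq\{0,1\}^w$. For each string $s$, the set $\{A:s\in A\}$ is a nonempty proper set of indices. Some statement $\alpha_s$ therefore satisfies $u_A(\alpha_s)=1$ exactly when $s\in A$.

On $\mathcal U'=\{\alpha_s:s\in\{0,1\}^w\}$, every approval function is thus a restriction of a member of $\mathcal F$. For large $w$, apply Theorem 5 with $\gamma=1$, $n=12kw$ and $\ell=O(\log w)$. It gives $t=\Omega(w/\log w)$, which is unbounded, so statement 2 fails. ∎

### A.7 Proof of Proposition 9

The advisor sends a slate and a matching $\omega$, and the process checks that $\omega$ is balanced. An honest advisor sends a pair satisfying BJR, which exists by the greedy process of Fish et al. Only thresholds in $\Theta$ need to be checked, since a threshold can be raised to the coalition's smallest utility for the alternative statement.

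Let $M=\max\{2^w|\Theta|,3nw\}$, and choose a prime $p$ with $M<p\le2M$. Let $f_{i,\vartheta}$ be the multilinear polynomial over $\mathbb F_p$ whose value at $\alpha\in\{0,1\}^w$ indicates whether $u_i(\alpha)\ge\vartheta>u_i(\omega(i))$. Let $\psi$ be the polynomial of degree at most $n$ whose value at $s\in\{0,\dots,n\}$ indicates whether $s\ge n/k$. Define
$$\Phi=\sum_{\vartheta\in\Theta}\psi\Big(\sum_{i\in N}f_{i,\vartheta}\Big).$$
The sum of $\Phi$ over $\{0,1\}^w$ is the number of violating pairs $(\alpha,\vartheta)$ modulo $p$. This number is less than $p$, so the sum vanishes exactly when there is no violation.

The polynomial $\Phi$ has degree at most $n$ in each variable. For such a polynomial, the sum-check protocol [Lund et al., 1992] verifies a claimed sum using $w(n+1)$ field elements from the advisor and one evaluation of $\Phi$ at a random point. It always accepts a true claim from an honest advisor, and accepts a false claim with probability at most $nw/p<1/3$.

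The evaluation requires $|\Theta|$ field elements for each agent, and these depend only on her own utility function. The process obtains them with 1-queries. It returns the slate if the protocol accepts the claim that the sum is zero, and abstains otherwise. ∎
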